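\documentclass[11pt,reqno]{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\cI{\mathcal{I}}
\newcommand\cN{\mathcal{N}}
\newcommand\one{\mathbf{1}}
\newcommand\ep{\varepsilon}
\newcommand\soft{\sigma_{\mathrm{sp}}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The cost of locality in multiplicative networks]
{The Cost of Locality in Multiplicative Networks:\\
Exponential Width on $\bR^m$ for ReLU and Softplus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the multiplicative neural networks of Choi and Han, in which each unit is a product of $m$ neurons on $\bR^m$ with linearly independent weights. With a decaying activation, one unit is already localized. We ask how many units are needed to form a nonzero element of $L_p(\bR^m)$ when the activation does not decay.

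For the softplus activation the answer is exactly $2^m$. For the ReLU it lies between $\sqrt{m+1}\,2^{m/2}$ and $(m+2)2^{m-1}$, with similar bounds for higher powers of the ReLU. No restriction is placed on the size of the parameters. Hence, although ReLU and softplus networks are dense in $L_p(\bR^m)$, they need exponential width to approximate any target on the whole space better than the zero function does.

On a bounded domain, in contrast, $2m+1$ ReLU units approximate a certain nonzero compactly supported function arbitrarily well in $L_p$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The classical approximation theory of neural networks is set on compact domains, where sums of sigmoidal neurons $\sigma(w\cdot x+b)$ are dense in the continuous functions \cite{Cy}. For inputs $x=(x^1,\dots,x^m)$ with $m\ge2$, such sums are poorly suited to localization. Obstructions for several activations and several notions of locality are given in \cite{CLM,vN,WQ}.

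Choi and Han \cite{CH} proposed to obtain locality by multiplication. Their multiplicative multilayer perceptron (MMLP) of width $n$ is
\begin{equation}
\label{eq:network}
F(x)=\sum_{j=1}^n\alpha_j\prod_{i=1}^m\sigma\bigl(\ell_{ij}(x)\bigr),
\qquad \ell_{ij}(x)=w_{ij}\cdot x+b_{ij},
\end{equation}
where each matrix $W_j=[w_{1j}\ \cdots\ w_{mj}]^T$ is invertible. The products in \eqref{eq:network} are called \emph{units}. Throughout, $p\in(1,\infty)$ is fixed, and $H_p^\gamma(\bR^m)=(1-\Delta)^{-\gamma/2}L_p(\bR^m)$ is the Bessel potential space.

\begin{theorem}[Choi--Han {\cite[Theorem 1.8]{CH}}]
\label{thm:CH}
If $\gamma\ge0$ and $0\ne\sigma\in H_p^\gamma(\bR)$, then the functions \eqref{eq:network} form a dense subspace of $H_p^\gamma(\bR^m)$.
\end{theorem}

The idea behind this theorem is that a single unit can serve as a mollifier. That requires $\sigma$ to decay. Common activations such as the ReLU do not decay, and \cite[Remark 1.13]{CH} accommodates them by passing to a bounded domain and cutting $\sigma$ off. We ask how much of the locality survives without the cutoff.

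In one dimension, three ReLUs form a hat function, and two are not enough. This is the simplest case of the minimal support property of B-splines \cite{CS}. Tensor products of hats give a compactly supported MMLP with $3^m$ units. They use only diagonal matrices, however, and other matrices can save a great deal. For the step activation, the tensor construction uses $2^m$ units, whereas the Lawrence--Varchenko formula \cite{La,Va} writes the indicator of a simplex with $m+1$ units. One might expect a similar saving for the ReLU.

Earlier work does not rule this out. The lower bounds of Geuchen, Salanevich, Schavemaker and Voigtlaender \cite{GSSV} concern sums of functions of fewer than $m$ linear forms, so they do not apply to \eqref{eq:network}. The closest result that we know is due to Akopyan, B\'ar\'any and Robins \cite{ABR}, who identify the vertices that must occur in any signed decomposition of a polyhedron into cones. Since a simplex has only $m+1$ vertices, this guarantees only a linear number of terms. We know of no earlier superlinear bound for our question.

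We show that the width must in fact be exponential in $m$. The following quantity makes this precise.

\begin{definition}[Localization width]
The \emph{localization width} $\nu_m(\sigma)$ is the least $n$ for which some function of the form \eqref{eq:network} is a nonzero element of $L_p(\bR^m)$.
\end{definition}

The activations that we consider are
\[
\sigma_s(t)=t^s\,1_{\{t>0\}}\quad(s=0,1,2,\dots),
\qquad \soft(t)=\log(1+e^t).
\]
Thus $\sigma_0$ is the step function, $\sigma_1$ is the ReLU, and $\soft$ is the softplus.

\begin{theorem}
\label{thm:main}
Let $m\ge1$ and $s\ge0$ be integers.
\begin{enumerate}[(i)]
\item We have $\nu_m(\sigma_0)=m+1$ and
\[
\sqrt{m+1}\,(s+1)^{m/2}\le\nu_m(\sigma_s)\le(m+s+1)(s+1)^{m-1}.
\]
\item We have $\nu_m(\soft)=2^m$.
\item The networks \eqref{eq:network} that belong to $H_p^\gamma(\bR^m)$ are dense in that space if $\sigma=\sigma_s$ and $0\le\gamma<s+1/p$, or if $\sigma=\soft$ and $\gamma\ge0$.
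\end{enumerate}
\end{theorem}

The lower bound in (i) is a special case of a statement about compact support in an arbitrary open set.

\begin{definition}[Vertices and degenerate terms]
The \emph{vertex} of the $j$-th unit is the common zero of $\ell_{1j},\dots,\ell_{mj}$. A \emph{degenerate term} is a function $q\prod_{i=1}^k1_{\{\ell_i>0\}}$, where $k\ge0$, $q$ is a polynomial, and the gradients of the affine functions $\ell_i$ do not span $\bR^m$.
\end{definition}

\begin{theorem}
\label{thm:support}
Let $F$ be the sum of a network \eqref{eq:network}, with $\sigma=\sigma_s$ and all $\alpha_j\neq0$, and finitely many degenerate terms. Let $\Omega\subset\bR^m$ be open and let $E\subset\Omega$ be compact. Suppose that $F$ vanishes a.e.\ on $\Omega\setminus E$, but not a.e.\ on $\Omega$. Then
\[
n\ge\max\bigl\{m+1,\ \sqrt{m+1}\,(s+1)^{m/2}\bigr\}.
\]
If, in addition, some point of $\Omega$ is the vertex of exactly one unit, then
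\[
n\ge(s+1)^m.
\]
\end{theorem}

Our last result shows that approximate localization on a bounded domain is much cheaper. Let $\Sigma$ be the open simplex $\{x: x^1,\dots,x^m>0,\ \sum_ix^i<1\}$.

\begin{theorem}
\label{thm:bounded}
Let $f=(x^1\cdots x^m)^s1_\Sigma$. There are networks $F_\theta$, $\theta>0$, with activation $\sigma_s$ and width $m(s+1)+1$, such that $F_\theta\to f$ in $L_p(\Omega)$ as $\theta\to0$ for every bounded open set $\Omega$.
\end{theorem}

\begin{remark}[Consequence for approximation]
Let $\gamma\ge0$ and $f\in H_p^\gamma(\bR^m)$. Since $H_p^\gamma\subset L_p$, a network $F$ of width $n<\nu_m(\sigma)$ either vanishes a.e.\ or satisfies $\|F-f\|_{H_p^\gamma(\bR^m)}=\infty$. So Theorem~\ref{thm:CH} extends to the ReLU and the softplus, but only at a cost that is exponential in $m$ for every nonzero target and every relative error below one.

For the ReLU, the function in Theorem~\ref{thm:bounded} can be approximated to any accuracy with $2m+1$ units on a bounded domain. On $\bR^m$, any improvement over the zero function takes at least $\sqrt{m+1}\,2^{m/2}$ units. The choice between the two settings in \cite[Remark 1.13]{CH} can therefore change the width exponentially.
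\end{remark}

\begin{remark}[Singular matrices and the number of factors]
Degenerate terms are not counted in Theorem~\ref{thm:support}. The bound therefore persists if one adds an output bias, additive $\sigma_s$-neurons (for $m\ge2$), units with fewer than $m$ factors, or units with singular matrices, in any number. The bound for $s=1$ also holds for the leaky ReLU, whose units are multiples of ReLU units up to degenerate terms. One additional factor removes the obstruction, since the single product $\sigma_s(1-\sum_ix^i)\prod_i\sigma_s(x^i)$ has compact support.
\end{remark}

\begin{remark}[Sharpness]
The network that gives the upper bound in Theorem~\ref{thm:main}(i) has a vertex belonging to only one unit. Among such networks, the bound $(s+1)^m$ is therefore optimal up to the factor $1+m/(s+1)$. Without this condition we do not determine the base of the exponential, which for the ReLU lies between $\sqrt2$ and $2$. We do not treat the activation $\tanh$. Table~\ref{tab} collects the results.
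\end{remark}

\begin{table}[ht]
\centering
\caption{Localization width in dimension $m$.}
\label{tab}
\begin{tabular}{lll}
\hline
Activation & $\nu_m(\sigma)$ & Source\\
\hline
Gaussian & $1$ & \cite{CH}\\
Step & $m+1$ & classical; Theorem~\ref{thm:main}(i)\\
Logistic sigmoid & at most $m+1$ & Remark~\ref{rem:logistic}\\
Softplus & $2^m$ & Theorem~\ref{thm:main}(ii)\\
ReLU & from $\sqrt{m+1}\,2^{m/2}$ to $(m+2)2^{m-1}$ & Theorem~\ref{thm:main}(i)\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Method and its sources]
To a compactly supported network we attach a kernel $K(x,y)$ of rank at most $n$, and we show that it is a homogeneous polynomial in $y-x$. This forces each polynomial jump of the network to have at most $n$ linearly independent derivatives. Units with a common vertex may cancel and leave jumps with few derivatives. A count of poles shows that there must then be many jumps.

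Several ingredients are known. The jumps are iterates of the signed sections of \cite{ABR}. The kernel is built from the canonical forms of cones \cite{ABL}, and Lemma~\ref{lem:count} uses iterated residues of a Laplace transform, as in \cite{BV}. The dimension of the space of derivatives is the complexity measure of Nisan and Wigderson \cite{NW}. Lemma~\ref{lem:rank} is an elementary version of the fact that the derivatives of a higher fundamental form belong to the lower ones \cite{GH}.
\end{remark}

\section{Theoretical Analysis}
\label{sec:theory}

This section contains the lower bounds. We first prove Theorem~\ref{thm:support} and then turn to the softplus.

\subsection{Jumps and residues along flags}

A \emph{coordinate system} is a tuple $t=(t_1,\dots,t_m)$ of affine functions with independent gradients. We write $T$ for the matrix of these gradients. The \emph{flag} of $t$ is the chain of affine subspaces $X_r=\{t_1=\dots=t_r=0\}$, $0\le r\le m$, and its \emph{center} is the point $X_m$. Affine functions $\ell_1,\dots,\ell_m$ are \emph{adapted} to $t$ if, after reordering,
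\begin{equation}
\label{eq:adapted}
\ell_i=a_it_i+\sum_{k<i}c_{ik}t_k,\qquad a_i\ne0,\quad i=1,\dots,m.
\end{equation}
This property depends only on the flag. The affine functions of a unit are adapted to exactly $m!$ flags, all centered at its vertex.

A \emph{step function} is a function with values in a vector space that is defined off a finite union of hyperplanes and is constant on each cell of the complement. The jump
\[
g(0^+,t_2,\dots,t_m)-g(0^-,t_2,\dots,t_m)
\]
of a step function $g$ is a step function on $X_1$. Taking jumps successively in $t_1,\dots,t_m$ gives a vector $[g]_t$, which depends only on the values of $g$ near the center of $t$.

Similarly, let $R$ be a linear combination of fractions $1/(\ell_1\cdots\ell_m)$, each having independent gradients. We define $\res_tR$ by multiplying by $t_1$ and letting $t_1\to0$, then multiplying by $t_2$ and letting $t_2\to0$, and so on.

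\begin{lemma}
\label{lem:basic}
Let $\ell_1,\dots,\ell_m$ have an invertible gradient matrix $W$. Put $P=\prod_i\ell_i$ and $C=\{\ell_1>0,\dots,\ell_m>0\}$. Let $\epsilon(t)=\sgn(a_1\cdots a_m)$ if \eqref{eq:adapted} holds, and let $\epsilon(t)=0$ if the $\ell_i$ are not adapted to $t$.
\begin{enumerate}[(i)]
\item We have $[1_C]_t=\epsilon(t)$. The product of indicators in a degenerate term has jump zero for every $t$.
\item We have $\res_t(1/P)=1/(a_1\cdots a_m)$ in the adapted case and $\res_t(1/P)=0$ otherwise. Hence $\res_t(|\det W|/P)=|\det T|\,\epsilon(t)$.
\item If $R$ is as above and $\res_tR=0$ for all $t$, then $R=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A product of indicators $1_{\{\ell_i>0\}}$ has no jump across $X_1$ unless some $\ell_i$ is a nonzero multiple of $t_1$. In that case the jump is a multiple of the product of the remaining indicators, restricted to $X_1$. If there is exactly one such function, equal to $a_1t_1$, then the multiple is $\sgn a_1$. Repeating the argument, we see that a nonzero $m$-fold jump requires $m$ functions adapted to $t$. This proves (i).

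Likewise, $t_1/P$ vanishes on $X_1$ unless some $\ell_i$ equals $a_1t_1$. The other $m-1$ functions then have independent gradients on $X_1$. Induction and the identity $|\det W|=|a_1\cdots a_m|\,|\det T|$ give (ii).

We prove (iii) by induction on $m$, the case $m=0$ being trivial. For every hyperplane $X_1$, the restriction of $t_1R$ to $X_1$ is a combination of the same kind whose residues all vanish, so it is zero. The poles of $R$ are at most simple, and therefore $R$ is a polynomial. Since $R$ tends to zero along generic rays, $R=0$.
\end{proof}

\begin{lemma}
\label{lem:compact}
Let $g$ be a nonzero step function on $\bR^m$ with compact support.
\begin{enumerate}[(i)]
\item For every $t$, we have $\sum_{c\in\bR}[g]_{(t_1,\dots,t_{m-1},t_m-c)}=0$.
\item At least $m+1$ points are centers of coordinate systems $t$ with $[g]_t\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $(m-1)$-fold jump of $g$ is a compactly supported step function on a line. Its jumps add up to zero, which is (i).

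For (ii), it suffices to find such a center outside any given hyperplane $H$. Suppose that $r<m$, that $X_r\not\subset H$, and that the $r$-fold jump $g_r$ on $X_r$ is nonzero. This holds for $r=0$. Take a generic line in $X_r$ through a cell on which $g_r\ne0$. Along this line $g_r$ jumps at least twice, because its support is compact. Hence $g_r$ has a nonzero jump across two different hyperplanes of $X_r$. At most one of them lies in $H$, and we choose another as $X_{r+1}$. After $m$ steps we reach the required center.
\end{proof}

Now let $F$, $\Omega$ and $E$ be as in Theorem~\ref{thm:support}. Let $P_j$, $C_j$ and $\epsilon_j(t)$ be the objects of Lemma~\ref{lem:basic} for the $j$-th unit, so that this unit equals $P_j^s1_{C_j}$. For $x$ off the finitely many hyperplanes that occur in $F$, let $\widetilde G(x)$ be the polynomial that coincides with $F$ near $x$. Then $\widetilde G$ is a step function with values in the space of polynomials, and it vanishes on $\Omega\setminus E$.

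Suppose that a cell $Z$ meets $\Omega$ and that $\widetilde G\ne0$ on $Z$. Then $Z\cap\Omega=Z\cap E$ is both open and closed in $Z$, so $Z\subset E$. Consequently, $G=1_\Omega\widetilde G$ is a nonzero step function supported in $E$.

Let $\cI$ be the set of indices of the units whose vertex lies in $\Omega$. Then
\begin{equation}
\label{eq:jump}
J_t:=[G]_t=\sum_{j\in\cI}\epsilon_j(t)\,\alpha_jP_j^s
\end{equation}
for every $t$. If the center of $t$ lies in $\Omega$, this follows from Lemma~\ref{lem:basic}(i), and otherwise both sides vanish. Up to sign, the polynomial $J_t$ depends only on the flag of $t$.

\subsection{A kernel of small rank}

For a polynomial $q$, let $d(q)$ be the dimension of the span of $q$ and its partial derivatives of all orders. This number is invariant under invertible affine changes of variables. Among polynomials of bounded degree, the condition $d(q)\le n$ is closed, because it is a bound on the rank of a matrix. Moreover, if $y^\mu$ is the leading monomial of $q\neq0$ in a lexicographic order, then
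\begin{equation}
\label{eq:leading}
d(q)\ge\prod_i(\mu_i+1).
\end{equation}
Indeed, the derivatives $\partial^\kappa q$ with $0\le\kappa_i\le\mu_i$ have the distinct leading monomials $y^{\mu-\kappa}$.

\begin{lemma}
\label{lem:rank}
Let $K(x,y)=\sum_{j=1}^nf_j(x)q_j(y)$, where the $f_j$ are smooth near $x_0\in\bR^N$ and the $q_j$ are polynomials on $\bR^N$. Suppose that $h\mapsto K(x,x+h)$ is homogeneous of a fixed degree $k$ for all $x$ near $x_0$. Then $d(K(x_0,\cdot))\le n$.
\end{lemma}

\begin{proof}
Write $K(x,y)=\sum_{|\kappa|=k}c_\kappa(x)(y-x)^\kappa$ with smooth $c_\kappa$, and put $\omega(h)=K(x_0,x_0+h)$. For $|\mu|\le k$, the polynomial $\partial_x^\mu K(x_0,\cdot)$ lies in the span of $q_1,\dots,q_n$. By the Leibniz rule,
\[
(\partial_x^\mu K)(x_0,x_0+h)=(-1)^{|\mu|}\partial^\mu\omega(h)+\bigl(\text{terms of degree}>k-|\mu|\bigr).
\]
Choose $d(\omega)$ multi-indices $\mu$ for which the $\partial^\mu\omega$ are linearly independent. Comparing terms of lowest degree shows that the corresponding polynomials $\partial_x^\mu K(x_0,\cdot)$ are linearly independent as well. Hence $d(\omega)\le n$.
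\end{proof}

The next lemma is the main step.

\begin{lemma}
\label{lem:kernel}
If $s\ge1$, then $d(J_t)\le n$ for every coordinate system $t$.
\end{lemma}

\begin{proof}
For $x$ off the zero sets of the $P_j$, define
\[
K_j(x,y)=\alpha_j|\det W_j|\,\frac{P_j(y)^s}{P_j(x)},
\qquad K=\sum_{j\in\cI}K_j.
\]
We claim that $K(x,x+h)$ is homogeneous of degree $sm$ in $h$.

Fix a line $X$ with direction vector $u$. Let $\cI_X$ be the set of pairs $(i,j)$, with $j\in\cI$, such that $\ell_{kj}$ vanishes on $X$ for all $k\ne i$. For such a pair, $w_{ij}\cdot u\ne0$. For fixed $y$, consider
\[
R_X(x,y)=\sum_{(i,j)\in\cI_X}
\frac{\alpha_j|\det W_j|\,P_j(y)^s}{(w_{ij}\cdot u)\prod_{k\ne i}\ell_{kj}(x)}
\]
as a function of $x$ on the $(m-1)$-dimensional space $\bR^m/\bR u$.

Let $t'=(t_1,\dots,t_{m-1})$ be a coordinate system on this space. If its center is not the image of $X$, then $\res_{t'}R_X=0$. Otherwise, complete $t'$ by an affine function $t_m$ with $\partial_ut_m=1$. A unit $j\in\cI$ is adapted to $(t',t_m-c)$ for some $c$ exactly when there is an $i$ such that $(i,j)\in\cI_X$ and $(\ell_{kj})_{k\ne i}$ is adapted to $t'$. In that case $i$ and $c$ are unique, and $a_m=w_{ij}\cdot u$. Lemma~\ref{lem:basic}(ii), formula \eqref{eq:jump} and Lemma~\ref{lem:compact}(i) now give
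\[
\res_{t'}R_X(\cdot,y)=|\det T|\sum_{c\in\bR}J_{(t',t_m-c)}(y)=0.
\]
By Lemma~\ref{lem:basic}(iii), $R_X$ vanishes identically.

For $(i,j)\in\cI_X$, the only factor of $P_j$ that varies in the direction $u$ is $\ell_{ij}$. Thus $\partial_uP_j^s=s(w_{ij}\cdot u)P_j^s/\ell_{ij}$. Differentiating $R_X=0$ with respect to $y$ in the direction $u$, we obtain
\[
\sum_{(i,j)\in\cI_X}K_j(x,y)\,\frac{\ell_{ij}(x)}{\ell_{ij}(y)}=0.
\]
Each pair $(i,j)$ with $j\in\cI$ belongs to $\cI_X$ for exactly one line $X$. The same identity therefore holds for the sum over all pairs, and
\[
(y-x)\cdot\nabla_yK(x,y)
=s\sum_{j\in\cI}K_j(x,y)\sum_{i=1}^m\Bigl(1-\frac{\ell_{ij}(x)}{\ell_{ij}(y)}\Bigr)
=sm\,K(x,y).
\]
This is Euler's equation, and the claim follows.

Lemma~\ref{lem:rank} gives $d(K(x,\cdot))\le n$ for every admissible $x$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:jump}, we have $\res_tK(\cdot,y)=|\det T|\,J_t(y)$. Hence $J_t$ is an iterated limit of scalar multiples of the polynomials $K(x,\cdot)$. Since the condition $d\le n$ is closed, $d(J_t)\le n$.
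\end{proof}

\subsection{Counting flags at a vertex}

When several units share a vertex, cancellation in \eqref{eq:jump} can make $d(J_t)$ much smaller than $d(P_j^s)=(s+1)^m$. The next lemma shows that the sum over all flags at that vertex is either zero or at least as large as it is for a single unit.

\begin{lemma}
\label{lem:count}
Suppose that $J_t\ne0$ for some $t$ with center $v$. Then
\[
\sum d(J_t)\ge m!\,(s+1)^m,
\]
where the sum contains one coordinate system for each flag centered at $v$.
\end{lemma}

\begin{proof}
We may assume that $v=0$. Below, $j$ runs over the units with vertex $0$. Define linear forms $z_{ij}$ in a dual variable $\eta\in\bR^m$ by $y\cdot\eta=\sum_i\ell_{ij}(y)z_{ij}(\eta)$, and put
\[
Q(\eta)=\sum_j\frac{\alpha_j}{|\det W_j|}\prod_{i=1}^mz_{ij}(\eta)^{-s-1}.
\]
This rational function is homogeneous of degree $-(s+1)m$.

\emph{Step 1. The jumps in terms of $Q$.}
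For a coordinate system $t$ centered at $0$, define dual coordinates $\tau$ by $y\cdot\eta=\sum_it_i(y)\tau_i(\eta)$. Expand a rational function $R$ of $\eta$ in a Laurent series in $\tau_m$, expand each coefficient in $\tau_{m-1}$, and so on. Let $\langle R\rangle$ be the coefficient of $(\tau_1\cdots\tau_m)^{-1}$. It vanishes if $R$ is the derivative of a rational function in a constant direction.

For a fixed $j$, the multinomial theorem gives
\[
\frac{(y\cdot\eta)^{sm}}{(sm)!}\prod_iz_{ij}^{-s-1}
=\sum_{|\kappa|=sm}\frac1{\kappa!}\prod_i\ell_{ij}(y)^{\kappa_i}z_{ij}^{\kappa_i-s-1}.
\]
A term with $\kappa_i\ne s$ for some $i$ is a derivative with respect to $z_{ij}$. So only $\kappa=(s,\dots,s)$ contributes to $\langle\cdot\rangle$.

The forms $(z_{ij})_i$ are adapted to $(\tau_m,\dots,\tau_1)$ if and only if $(\ell_{ij})_i$ is adapted to $t$. The diagonal coefficients are then $1/a_i$, because the two coefficient matrices are inverse transposes of each other. Lemma~\ref{lem:basic}(ii) gives
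\[
\Bigl\langle\prod_iz_{ij}^{-1}\Bigr\rangle=\epsilon_j(t)\,\frac{|\det W_j|}{|\det T|}.
\]
Let $Q_e$ be the coefficient of $\tau^{-e}$ in $Q$, and let $\one=(1,\dots,1)$. Summing over $j$, we find
\begin{equation}
\label{eq:dual}
\frac{J_t(y)}{(s!)^m|\det T|}
=\Bigl\langle\frac{(y\cdot\eta)^{sm}}{(sm)!}\,Q\Bigr\rangle
=\sum_{|\mu|=sm}Q_{\mu+\one}\,\frac{t(y)^\mu}{\mu!}.
\end{equation}
In particular, the hypothesis implies that $Q\ne0$.

\emph{Step 2. A tree of poles.}
We construct a rooted tree. A node of depth $r$ consists of a linear subspace $Y_r$ of codimension $r$ and a nonzero homogeneous rational function $Q^{(r)}$ on $Y_r$ whose denominator is a product of real linear forms. The root is $(\bR^m,Q)$. A node of depth $r<m$ has one child for each hyperplane $Y_{r+1}\subset Y_r$ along which $Q^{(r)}$ has a pole. The connecting edge is labeled by the order of the pole, and $Q^{(r+1)}$ is the leading Laurent coefficient, which is defined up to a constant factor.

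Given a path from the root to a node of depth $r$, choose linear coordinates $\tau$ such that $Y_k=\{\tau_m=\dots=\tau_{m-k+1}=0\}$ for $k\le r$. Denote the successive labels by $e_m,\dots,e_{m-r+1}$. After $Q$ is expanded in the last $r$ variables, $Q^{(r)}$ is the coefficient of $\tau_m^{-e_m}\cdots\tau_{m-r+1}^{-e_{m-r+1}}$.

For each $j$, at most $r$ of the independent forms $z_{ij}$ vanish identically on $Y_r$. The corresponding factors $z_{ij}^{-s-1}$ are homogeneous of degree $-s-1$ in the last $r$ variables, and the other factors expand as power series in these variables. Every monomial in the expansion of $Q$ therefore has total degree at least $-(s+1)r$ in these variables. It follows that $e_m+\dots+e_{m-r+1}\le(s+1)r$, and so
\[
\deg Q^{(r)}=-(s+1)m+e_m+\dots+e_{m-r+1}\le-(s+1)(m-r).
\]
The labels of the edges leaving this node add up to the degree of the reduced denominator of $Q^{(r)}$. Their sum is thus at least $(s+1)(m-r)$. Induction from the leaves gives
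\begin{equation}
\label{eq:paths}
\sum_{\text{paths of length }m}e_1\cdots e_m\ \ge\ \prod_{r=0}^{m-1}(s+1)(m-r)=m!\,(s+1)^m.
\end{equation}

\emph{Step 3. From paths to flags.}
Take a path of length $m$, coordinates $\tau$ as in Step 2, and the dual system $t$. The vector $e$ of labels has positive entries, and $|e|=(s+1)m$ by homogeneity. By construction, $e$ is the largest index with $Q_e\ne0$ in the lexicographic order that compares the $m$-th entries first. By \eqref{eq:dual}, the leading monomial of $J_t$ in this order is $t^{e-\one}$. Hence \eqref{eq:leading} gives $d(J_t)\ge e_1\cdots e_m$.

The flag of $t$ consists of the orthogonal complements of the $Y_r$, so different paths give different flags. The lemma now follows from \eqref{eq:paths}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
By Lemma~\ref{lem:compact}(ii), at least $m+1$ points are centers of nonzero jumps. By \eqref{eq:jump}, each of them is the vertex of a unit. Thus $n\ge m+1$, which settles the case $s=0$.

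Let $s\ge1$. By \eqref{eq:jump}, at most $n\,m!$ flags carry a nonzero jump. Lemmas~\ref{lem:count} and~\ref{lem:kernel} then yield
\[
(m+1)\,m!\,(s+1)^m\le\sum_{\text{all flags}}d(J_t)\le n\,m!\cdot n.
\]
This is the first bound.

Finally, suppose that the vertex of the $j$-th unit lies in $\Omega$ and belongs to no other unit. For $t=(\ell_{1j},\dots,\ell_{mj})$ we have $J_t=\alpha_j(t_1\cdots t_m)^s$. Lemma~\ref{lem:kernel} gives $n\ge d(J_t)=(s+1)^m$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(i)]
Let $F\in L_p(\bR^m)$ be a nonzero network with activation $\sigma_s$. It is a polynomial on each cell of a finite arrangement of hyperplanes. An unbounded cell is convex, so there is a direction $u$ such that the cell contains the ray $x+\bR_+u$ whenever it contains $x$. By Fubini's theorem, the polynomial belongs to $L_p$ on almost all of these rays, and hence it is zero. Thus $F$ vanishes a.e.\ outside a compact set, and Theorem~\ref{thm:support} applies with $\Omega=\bR^m$.
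\end{proof}

\begin{remark}[Diagonal weight matrices]
If all $W_j$ are required to be diagonal, the least width is exactly $(s+2)^m$. Indeed, only the flags of the coordinates $x^i-v^i$, taken in some order, can carry a jump. This jump equals $c_v\prod_i(y^i-v^i)^s$, where $c_v$ does not depend on the order. Any $s+1$ distinct translates of the univariate monomial of degree $s$ are linearly independent. By Lemma~\ref{lem:compact}, the set $\{v:c_v\ne0\}$ is therefore nonempty and meets each axis-parallel line either not at all or in at least $s+2$ points. By induction on $m$, it has at least $(s+2)^m$ elements. Tensor products of B-splines attain this bound.
\end{remark}

\subsection{The softplus activation}

For an affine function $\ell$, put $\lambda_\ell=\log(2\cosh(\ell/2))$, so that
\begin{equation}
\label{eq:even}
\soft(\pm\ell)=\lambda_\ell\pm\ell/2.
\end{equation}
Let $\cN$ be a finite set of nonconstant affine functions, no two of which agree up to sign. For $I\subset\cN$, write $\lambda_I=\prod_{\ell\in I}\lambda_\ell$. Following an idea used by Fefferman \cite{Fe}, we tell neurons apart by their complex singularities.

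\begin{lemma}
\label{lem:free}
If $\sum_{I\subset\cN}q_I\lambda_I=0$ on $\bR^m$ with polynomials $q_I$, then all $q_I$ vanish.
\end{lemma}

\begin{proof}
By restriction to generic lines, we may assume that $m=1$. Since $\lambda_\ell=\lambda_{-\ell}$, we may write the elements of $\cN$ as $\ell_k=a_kx+b_k$, with distinct pairs $(a_k,b_k)$ and $a_1\ge a_2\ge\dots>0$. The relation has the form $A+B\lambda_{\ell_1}=0$, where $A$ and $B$ do not involve $\lambda_{\ell_1}$.

All $\lambda_{\ell_k}$ are holomorphic in the strip $|\operatorname{Im}x|<\pi/a_1$. Those with $k\ge2$ also extend holomorphically to a neighborhood of the boundary point $x_*=(\mathrm i\pi-b_1)/a_1$. If $B\not\equiv0$, then $\lambda_{\ell_1}=-A/B$ is meromorphic near $x_*$. This is impossible, because its derivative $\frac{a_1}2\tanh(\ell_1/2)$ has residue $1$ there. Hence $A=B=0$, and the lemma follows by induction on $|\cN|$.
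\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Let $F\in L_p(\bR^m)$ be a nonzero softplus network of width $n$. Let $\cN$ contain one representative of each pair $\pm\ell_{ij}$. By \eqref{eq:even},
\[
F=\sum_{I\subset\cN}q_I\lambda_I
\]
with polynomials $q_I$ that vanish unless the gradients of the elements of $I$ are independent. For $|I|=m$, the $q_I$ are constants, and at most $n$ of them are nonzero.

Fix $u\ne0$. Let $F_u$ be obtained from this expression by replacing $\lambda_\ell$ with $\frac12\sgn(\partial_u\ell)\,\ell$ whenever $\partial_u\ell\ne0$. Then $F_u(x+ru)$ is a polynomial in $r$, and $F(x+ru)-F_u(x+ru)$ decays exponentially as $r\to+\infty$. For almost every $x$, the function $r\mapsto F(x+ru)$ lies in $L_p(\bR)$, so this polynomial is zero. Hence $F_u=0$. With the convention $\sgn0=0$, Lemma~\ref{lem:free} gives
\begin{equation}
\label{eq:infinity}
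\sum_{S\supset I}q_S\prod_{\ell\in S\setminus I}\tfrac12\sgn(\partial_u\ell)\,\ell=0
\qquad\text{if }\partial_u\ell=0\text{ for all }\ell\in I.
\end{equation}

Take a largest set $I$ with $q_I\ne0$. If $|I|<m$, then \eqref{eq:infinity} applies for some $u\neq0$ and gives $q_I=0$, a contradiction. Hence the multilinear form
\[
\Phi(z)=\sum_{|S|=m}q_S\,|\det S|\prod_{\ell\in S}z_\ell,\qquad z\in\bR^{\cN},
\]
is nonzero, where $\det S$ is the determinant of the gradients. It has at most $n$ monomials.

Next, let $I$ consist of $m-1$ functions with independent gradients, and let $u\ne0$ be orthogonal to these gradients. Subtract the identities \eqref{eq:infinity} for $u$ and $-u$, and differentiate in the direction $u$. The result is
\[
\sum_{\ell\notin I}q_{I\cup\{\ell\}}\,|\partial_u\ell|=0.
\]
Here $|\partial_u\ell|$ is a fixed positive multiple of $|\det(I\cup\{\ell\})|$. These identities therefore say that $\sum_\ell\partial\Phi/\partial z_\ell=0$, so $\Phi(\one+h)=\Phi(h)$.

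It follows that the kernel $\Phi(z'/z)=\Phi((z'-z)/z)$, with coordinatewise division, is homogeneous of degree $m$ in $z'-z$. It is also a sum of at most $n$ products of a function of $z$ and a monomial in $z'$. Lemma~\ref{lem:rank} at $z=\one$ and \eqref{eq:leading} give $n\ge d(\Phi)\ge2^m$.
\end{proof}

The last step recovers the Frankl--Pach bound on the support of a null design \cite{FP}.

\section{Explicit Constructions}
\label{sec:examples}

We now prove the upper bounds, the density statement and Theorem~\ref{thm:bounded}. Identities between functions are understood almost everywhere. Put $\zeta=x^1+\dots+x^m-1$. Given functions $A_i$ and $B_i$, set $\Pi_i=\prod_{k<i}B_k\prod_{k>i}A_k$. Telescoping gives
\begin{equation}
\label{eq:telescope}
\sum_{i=1}^m(A_i-B_i)\Pi_i=\prod_{i=1}^mA_i-\prod_{i=1}^mB_i.
\end{equation}
We also use the finite difference
\begin{equation}
\label{eq:difference}
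\begin{aligned}
D(t,h)&=\frac1{s!}\sum_{a=0}^s(-1)^{s-a}\binom sa\sigma_s(t+ah)\\
&=h^s\int_{[0,1]^s}\sigma_0\bigl(t+h(r_1+\dots+r_s)\bigr)\,dr.
\end{aligned}
\end{equation}
For $s=0$, both expressions mean $\sigma_0(t)$. The integral formula shows that $D(t,h)+(-1)^sD(-t,-h)=h^s$.

\subsection{Mollifiers on the whole space}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
(i) Take
\[
A_i=D(x^i,\zeta),\qquad B_i=(-1)^{s+1}D(-x^i,-\zeta),
\]
so that $A_i-B_i=\zeta^s$. Define
\[
F=\prod_{i=1}^mA_i-\sigma_s(\zeta)\sum_{i=1}^m\Pi_i.
\]
The first product expands into $(s+1)^m$ units with affine functions $x^i+a_i\zeta$, where $0\le a_i\le s$. Their determinants are $1+\sum_ia_i>0$. Each term $\sigma_s(\zeta)\Pi_i$ expands into $(s+1)^{m-1}$ units with affine functions $\zeta$ and $\pm(x^k+a_k\zeta)$, $k\ne i$, whose gradients are again independent. So $F$ has the form \eqref{eq:network} with width $(m+s+1)(s+1)^{m-1}$. The origin is the vertex of only one unit, namely $\prod_i\sigma_s(x^i)$.

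By \eqref{eq:telescope}, $F=\prod_iA_i$ where $\zeta<0$, and $F=\prod_iB_i$ where $\zeta>0$. If $\zeta>0$, then some $x^i$ is positive, and $B_i=0$ by \eqref{eq:difference}. If $\zeta<0$, then $(-1)^sA_i$ is positive for $x^i>0$ and zero for $x^i<0$. Thus $\xi=(-1)^{sm}F$ is positive on $\Sigma$ and vanishes outside $\Sigma$. This proves the upper bound, which equals $m+1$ when $s=0$.

(ii) The function
\[
\soft(t)-\tfrac12\soft(2t)=\tfrac12\log\Bigl(1+\frac1{\cosh t}\Bigr)
\]
is positive and belongs to the Schwartz class. Its $m$-fold tensor product $\xi$ is a network of width $2^m$.

(iii) In both cases $\xi\in H_p^\gamma(\bR^m)$. This is clear for the softplus. For $\sigma_s$, write $\xi=\chi\xi$ with $\chi\in C_c^\infty(\bR^m)$. On the support of $\chi$ we may replace $\sigma_s$ by its product with a smooth cutoff, which lies in $H_p^\gamma(\bR)$ when $\gamma<s+1/p$. The resulting units lie in $H_p^\gamma(\bR^m)$, as recorded in Theorem~\ref{thm:CH}, and hence so does $\xi$.

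The mollification argument of \cite{CH} now applies. Normalize $\xi$ so that $\int\xi=1$, and put $\xi_\ep=\ep^{-m}\xi(\cdot/\ep)$. Each function $\xi_\ep(y-\cdot)$ is a network. If $h\in H_{p/(p-1)}^{-\gamma}(\bR^m)$ annihilates all of them, then $h*\xi_\ep=0$ for every $\ep>0$. Letting $\ep\to0$ gives $h=0$, and density follows from the Hahn--Banach theorem.
\end{proof}

\begin{remark}[The logistic sigmoid]
\label{rem:logistic}
The derivative of the softplus, $\rho(t)=1/(1+e^{-t})$, is exponentially cheaper to localize. Take $A_i=\rho(x^i)$ and $B_i=-\rho(-x^i)$, so that $A_i-B_i=1$. From \eqref{eq:telescope} and $\rho(-t)=e^{-t}\rho(t)$ we obtain
\[
\prod_iA_i-\rho(\zeta)\sum_i\Pi_i
=\bigl(1+(-1)^me^{-1}\bigr)\,\rho(-\zeta)\prod_i\rho(x^i).
\]
The left-hand side is a network of width $m+1$. The right-hand side is positive and decays exponentially in every direction. Hence $\nu_m(\rho)\le m+1$.
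\end{remark}

\subsection{Approximate localization on bounded domains}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $A_i=\sigma_s(x^i)$ and $B_i=(-1)^{s+1}\sigma_s(-x^i)$, so that $A_i-B_i=(x^i)^s$. For $\theta>0$, define
\[
F_\theta=\prod_{i=1}^mA_i-\sum_{i=1}^m\theta^{-s}D(\zeta,\theta x^i)\,\Pi_i.
\]
For $0\le a\le s$, the functions $\zeta+a\theta x^i$ and $\pm x^k$, $k\ne i$, have independent gradients. So $F_\theta$ has the form \eqref{eq:network} with width $1+m(s+1)$.

By \eqref{eq:difference}, the function $\theta^{-s}D(\zeta,\theta x^i)$ is bounded in modulus by $|x^i|^s$, and it tends to $(x^i)^s\sigma_0(\zeta)$ almost everywhere as $\theta\to0$. Dominated convergence and \eqref{eq:telescope} show that, in $L_p(\Omega)$ for bounded $\Omega$,
\[
F_\theta\longrightarrow\bigl(1-\sigma_0(\zeta)\bigr)\prod_iA_i+\sigma_0(\zeta)\prod_iB_i.
\]
The last term vanishes, because $\zeta>0$ forces some $x^i$ to be positive. The first term is $(x^1\cdots x^m)^s1_\Sigma$.
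\end{proof}

\end{document}
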